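# Nearly Tight Mistake Bounds for Voltage Control on Unknown Meshed Grids in the Linear Laplacian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A voltage controller that does not know its grid may have to violate the voltage limits while it learns. Yeh, Yu, Shi and Wierman showed that finitely many violations suffice on a linearized radial grid. Their bound grows linearly with the diameter of the uncertainty set, and this remains so with an optimal convex body chasing algorithm. We keep their assumptions of bounded disturbances, a convex uncertainty set and robust feasibility. We allow the sensitivity matrix to be any inverse reduced Laplacian, which covers all radial grids and all meshed grids with a uniform resistance-to-reactance ratio.

Let $n$ be the number of buses and $\kappa$ the ratio of the width of the voltage band to the feasibility margin. We prove that $n\min\{n,\kappa^2\}$ violations suffice, up to a factor polylogarithmic in $n$, $\kappa$ and the size of the uncertainty set, however many lines the grid has. When $n$ and $\kappa$ exceed absolute constants, we prove a lower bound for deterministic controllers that matches up to logarithmic factors. The main tool is a sparsification theorem that preserves the voltage response to each fixed injection in the maximum norm. We do not obtain a polynomial-time controller.

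## 1 Introduction

Inverters regulate voltage in a distribution grid by adjusting reactive power. The right adjustment depends on the topology and the line parameters, which operators often know poorly. A controller must then learn from its own actions, and a natural measure of its safety is the number of time steps at which some voltage leaves its limits.

Yeh, Yu, Shi and Wierman [1] gave the first bound on this number. For a radial grid with $n$ buses whose sensitivity matrix lies in a convex set $\mathcal X$, their controller makes at most
$$\frac{4\gamma}{\rho}\operatorname{diam}(\mathcal X)+1 \tag{1}$$
violations. Here $\rho$ is a robustness radius, $m=n(n+1)/2$, and $\gamma=\pi(m-1)m^{m/2}$ is a competitive ratio for nested convex body chasing. The journal version [2] improves the constant and permits any chasing algorithm. With the optimal ratio $O(\sqrt m)$ of Chen, Liang and Wang [4], the bound becomes $O(1+n\operatorname{diam}(\mathcal X)/\rho)$. This is the best earlier guarantee we know.

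Both [1] and [2] name non-radial grids as a direction for further work. A meshed grid can have on the order of $n^2$ independent line parameters, so one might expect that many violations. We show that when the feasibility margin is a fixed fraction of the voltage band, the answer is nearly linear in $n$.

### 1.1 Contributions

We work under the three assumptions of [1]. Let $\kappa$ be the band width divided by the feasibility margin.

- **Upper bound (Theorem 1).** If the true sensitivity matrix is an inverse reduced Laplacian, a deterministic controller makes $\tilde O(n\min\{n,\kappa^2\})$ violations. The size of $\mathcal X$ and the reactive power range enter only through logarithms. The number of lines does not enter.
- **Lower bound (Theorem 2).** For $n$ and $\kappa$ above absolute constants, every deterministic controller can be forced to make $\Omega(n\min\{n,\kappa^2\}/\log n)$ violations on such grids.
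- **Sparsification (Theorems 3 and 4).** Every connected weighted graph has a random reweighted subgraph with $\tilde O(n/\delta^2)$ edges whose response to any fixed injection has expected relative error at most $\delta$ in the maximum norm. This follows from a new localization property of electrical flows.

On the instance of Section 5, with $\kappa$ fixed, the best chasing bound is at least of order $n^2$, while ours is $n\operatorname{polylog}n$.

These results concern the number of violations only. Our controller optimizes over a nonconvex set, and the power of the logarithm is large. The controller also probes the grid on purpose at times, and any violations this causes are included in the count.

### 1.2 Related Work

*Online voltage control.* The analysis in [1, 2] uses the framework of Ho, Le, Doyle and Yue [3], which pairs a selector of consistent models with a robust oracle. We keep that architecture, and we take the consistent sets and, with a fixed buffer, the oracle from [1]. Fixed-time regulation in continuous time, given an impedance estimate of bounded error, is studied in [5].

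*Sparsification.* Spectral sparsifiers [8] and spectral sketches [9, 10] approximate quadratic forms, whereas voltage limits constrain each bus separately. Schild, Rao and Srivastava [11] proved that the electrical flow between the ends of a typical edge is short. A flow from a bus to the substation can be long, so we need a different kind of localization. Our transport argument is a discrete relative of Serre's proofs of inequalities for divergence-free positive tensors, including tensors supported on graphs [12]. The random walk inside a subspace comes from discrepancy theory [13] and was applied to sparsification in [14].

*Online learning.* Our potential combines the halving principle [15] with maximum entropy and chaining. The construction of probes adapts the exhaustion argument behind Nikishin's factorization theorem [16]. Part (b) of Theorem 1 is the classical center-of-gravity argument, used for mistake bounds as in [17]. We include it to cover large $\kappa$.

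## 2 Model

The buses are $\mathcal N=\{0,\dots,n\}$ with $n\ge2$, and bus $0$ is the substation. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. The letter $C$ denotes an absolute constant that may change from line to line.

A *grid* is a connected graph on $\mathcal N$ with positive line weights $c_{ab}=c_{ba}$. We put $c_{ab}=0$ for absent lines. Its Laplacian is
$$(\mathcal Lh)(a)=\sum_bc_{ab}\,(h(a)-h(b)).$$
Deleting row and column $0$ gives the reduced Laplacian $L$. We call $X=L^{-1}$ a *grid matrix*.

Take $c_{ab}=1/(2x_{ab})$, where $x_{ab}$ is the line reactance. On a tree, $X$ is then exactly the sensitivity matrix of [1]. On a meshed grid with a uniform resistance-to-reactance ratio, it is the sensitivity matrix of the linearized power flow [6, Eq. (23)]. Principal submatrices of grid matrices are grid matrices, by Kron reduction [7]. Buses that are neither controlled nor monitored therefore need not be counted in $n$.

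As in [1], the squared voltage magnitudes obey
$$v(t+1)=X^\star q(t)+v^{\rm par}(t),\qquad t\ge0,$$
where $q(t)\in[\underline q,\overline q]$ is the controllable reactive injection and $v^{\rm par}(t)$ is exogenous. With $u(t)=q(t)-q(t-1)$ and $w(t)=v^{\rm par}(t)-v^{\rm par}(t-1)$, this reads
$$v(t+1)=v(t)+X^\star u(t)+w(t).$$
The value $q(0)$ is given. At time $t\ge1$ the controller sees $v(t)$ and chooses $q(t)$. A *violation* is a time $t\ge2$ with $v(t)\notin[\underline v,\overline v]$.

The controller knows a set $\mathcal X\ni X^\star$, a set $\mathcal V^{\rm par}$ of exogenous voltages, a noise bound $\eta$ and a margin $\epsilon$, as specified in Section 3.2. Put $\Delta=\overline q-\underline q$ and $\mathcal U=[-\Delta,\Delta]$. We exclude the trivial case $\Delta=0$. Define
$$W=\|\overline v-\underline v\|,\qquad \kappa=\frac W\epsilon,\qquad S=\|\Delta\|_1\max_{X\in\mathcal X}\max_{i,j}X_{ij},\qquad \lambda=\big\lceil4\log_2\big(n\kappa(2+S/W)\big)\big\rceil.$$
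Thus $\|Xu\|\le S$ for all $X\in\mathcal X$ and $u\in\mathcal U$.

## 3 Robust Online Voltage Control

### 3.1 Algorithm

**Consistent models.** Let $P_t$ be the set of $X\in\mathcal X$ such that
$$v(\tau)-Xq(\tau-1)\in\mathcal V^{\rm par}\quad(1\le\tau\le t),\qquad \|v(\tau+1)-v(\tau)-Xu(\tau)\|\le\eta\quad(1\le\tau<t).$$
These sets are compact, convex and nested, and they contain $X^\star$.

**Oracle.** Given a model $\hat X$ at time $t$, the oracle returns a vector $u$ with
$$q(t-1)+u\in[\underline q,\overline q],\qquad v(t)+\hat Xu\in[\underline v+(\eta+\epsilon)\mathbf 1,\ \overline v-(\eta+\epsilon)\mathbf 1].\tag{2}$$
Any such $u$ will do, for example one that minimizes the quadratic cost of [1].

**Sketches.** Theorem 4 below assigns to each grid matrix $X\in\mathcal X$ a random sparse approximation with parameters $\delta$ and $p$. For $k=0,\dots,\lambda$, take independent approximations with $\delta=2^{-k-3}$ and $p=3\lambda$. Round their entries down to multiples of $\omega=2^{-\lambda-3}W/\|\Delta\|_1$, and call the results $Z_k$. Put $Y_0=Z_0$ and $Y_k=Z_k-Z_{k-1}$ for $k\ge1$.

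A *prior* $\pi$ is a finitely supported probability measure on the grid matrices in $\mathcal X$. Let $\bar X_\pi$ be its mean, $\pi_E$ its conditioning on a set $E$, and $\mu_k^\pi$ the law of $Y_k$ when $X\sim\pi$. With $\operatorname{Ent}$ denoting Shannon entropy in nats, define
$$\Psi(\pi)=\sum_{k=0}^\lambda4^{-k}\operatorname{Ent}(\mu^\pi_k),\qquad \nu_X(u)=W+\|Xu\|,\qquad \alpha=(200\kappa\lambda)^{-2}.$$
Only the laws of the sketches are used, so the controller is deterministic.

> **Algorithm 1.** In round $s=1,2,\dots$, beginning at time $t$:
>
> 1. *Select.* Among priors supported in $P_t$, choose $\pi=\pi_s$ with $\Psi(\pi)$ within $2^{-s}$ of the supremum. Let $E$ be its support.
> 2. *Propose.* Obtain $u$ from the oracle with $\hat X=\bar X_{\pi_E}$. Choose $R\ge W$ to maximize $R^2\pi(A)$, where $A=\{X\in E:\nu_X(u)\ge R\}$.
> 3. *Control.* If $\pi(A)>\alpha$, apply $u(t)=u$ and end the round.
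> 4. *Trim.* Otherwise replace $E$ by $E\setminus A$. If $\pi(E)>1-\alpha$, return to step 2.
> 5. *Probe.* Choose $z\in\mathcal U$ with
> $$\pi\{X:\nu_X(z)\le2W\}\ge\tfrac14,\qquad \pi\{X:\nu_X(z)\ge10W\}\ge\tfrac\alpha4.\tag{3}$$
> Apply $q(t)=(\underline q+\overline q-z)/2$ and then $q(t+1)=(\underline q+\overline q+z)/2$, and end the round.

The loop terminates because each pass removes a point from a finite set. Trimming is needed because a few models with very large responses can distort the mean. When such models have substantial total weight, a single probe tests many of them at once.

### 3.2 Assumptions

The following are the assumptions of [1].

**Assumption 1.** $\|w(t)\|\le\eta$ for all $t$.

**Assumption 2.** $X^\star$ belongs to a compact convex set $\mathcal X$ of symmetric positive semidefinite matrices with nonnegative entries.

**Assumption 3.** Every $v^{\rm par}(t)$ belongs to a compact convex set $\mathcal V^{\rm par}$. There is $\epsilon>0$ such that, for all $X\in\mathcal X$ and $v^{\rm par}\in\mathcal V^{\rm par}$, some $q\in[\underline q,\overline q]$ satisfies
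$$Xq+v^{\rm par}\in[\underline v+(\eta+\epsilon)\mathbf 1,\ \overline v-(\eta+\epsilon)\mathbf 1].$$

Assumption 3 forces $W\ge2(\eta+\epsilon)$. From this and the definitions of $\lambda$ and $\alpha$,
$$2\eta\le W,\quad \kappa\ge2,\quad \lambda\ge4(2+\log_2n)\ge12,\quad 2^\lambda\ge32\kappa\lambda,\quad 2^{-3\lambda}\le\alpha/32.\tag{4}$$

### 3.3 Main result

As in [1], let $\rho=\epsilon/(2\|\Delta\|_2)$, and measure $\operatorname{diam}(\mathcal X)$ in the Euclidean norm $\|\cdot\|_\triangle$ of the upper triangle.

**Theorem 1 (Main result).** *Suppose Assumptions 1–3 hold.*

*(a) If $X^\star$ is a grid matrix, Algorithm 1 makes at most $Cn\kappa^2\lambda^{20}$ violations.*

*(b) There is a deterministic controller that, for every $X^\star\in\mathcal X$, makes at most $2.2\,m\ln(1+\operatorname{diam}(\mathcal X)/\rho)\le Cn^2\lambda$ violations.*

*Hence, when $X^\star$ is a grid matrix, $Cn\min\{n,\kappa^2\}\lambda^{20}$ violations suffice.*

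The hypothesis of (a) is automatic in the radial setting of [1]. Chasing bounds can still be smaller when $\mathcal X$ is small. In terms of $n$ and $\kappa$, however, only the logarithms in Theorem 1 can be improved for deterministic controllers.

**Theorem 2 (Lower bound).** *Let $n\ge8$ and $\kappa\ge4002$. There are problem data with these values of $n$ and $\kappa$, and with $S\le5nW$, that have the following property. For every deterministic controller, some grid matrix $X^\star$ and some disturbance sequence satisfy Assumptions 1–3 and cause at least $n\min\{n,\kappa^2\}/(C\log n)$ violations.*

## 4 Proofs

We first prove localization and sparsification. These show that $\Psi$ is nearly linear in $n$ and strongly concave. We then charge violations to decreases of $\Psi$. Theorem 2 is proved in Section 5.

For a random vector $y$, write $\|y\|_{L^p}=(\mathbb E\|y\|^p)^{1/p}$. For a grid matrix $X$, let $g_i=Xe_i$, extended by $g_i(0)=0$, so that $\mathcal Lg_i=e_i-e_0$. We use four standard facts.

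**(F1)** If $\sigma$ is a uniform sign vector and $p\ge2$, then
$$\big\|(\langle a_i,\sigma\rangle)_{i\le d}\big\|_{L^p}\le2\sqrt{p+\log_2d}\,\max_i\|a_i\|_2.$$
This follows from Khintchine's inequality with exponent $p+\log_2d$.

**(F2)** We have $0\le g_i\le X_{ii}$ and $c_{ab}|g_i(a)-g_i(b)|\le1$. The first bound is the maximum principle. The second holds because a total current of one crosses each level cut of $g_i$, all in the same direction.

**(F3)** Any $P\ge1$ real polynomials of degree at most $n$ in $N$ variables realize at most $(CnP)^N$ sign patterns in $\{-,0,+\}^P$ [19].

**(F4)** A halfspace whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [18].

### 4.1 Localization of electrical flows

Fix a grid and put $\ell=\lceil\log_2(n+1)\rceil$. For $h:\mathcal N\to\mathbb R$ and a space $H$ of such functions, define
$$|h|_a=\sum_bc_{ab}|h(a)-h(b)|,\qquad \operatorname{dist}_a(h,H)=\min_{h'\in H}|h-h'|_a.$$
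Both are seminorms in $h$. The total $\sum_a|g_i|_a$ can be of order $n$, as on a path. We show that it becomes polylogarithmic if each bus may subtract an element of one small common space.

**Lemma 1.** *Let $h_1,\dots,h_r$ be functions on $\mathcal N$, with $r>\ell$. Let $d_a^*$ be the $(\ell+1)$-th largest of the numbers*
$$d_{a,j}=\operatorname{dist}_a\big(h_j,\operatorname{span}(h_1,\dots,h_{j-1})\big),\qquad 1\le j\le r.$$
*Then $\sum_ad_a^*\le\sum_j\|\mathcal Lh_j\|_1$.*

*Proof.* Write $\mathbf h(a)=(h_j(a))_j\in\mathbb R^r$. Give each bus an integer capacity of at least $2^{r-\ell}$, with total $2^r$. Assign the vectors $\sigma\in\{\pm1\}^r$ to buses, with these capacities, so as to maximize the sum of the values $\langle\sigma,\mathbf h(a)\rangle$. Let $\Sigma_a$ be the set assigned to $a$. Integrality and duality for the transportation problem give numbers $\varphi(a)$ such that
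$$\varphi(b)-\varphi(a)\ge\langle\sigma,\mathbf h(b)-\mathbf h(a)\rangle\qquad(a,b\in\mathcal N,\ \sigma\in\Sigma_a).$$

Let $J_a$ index the $\ell+1$ largest $d_{a,j}$. Since $|\Sigma_a|>2^{r-\ell-1}$, two members of $\Sigma_a$ agree outside $J_a$. Write them as $\bar\sigma_a\pm z_a$. Then $\|\bar\sigma_a\|\le1$, and $z_a\in\{-1,0,1\}^r$ is nonzero and supported in $J_a$. Using both members gives
$$\varphi(b)-\varphi(a)\ge\langle\bar\sigma_a,\mathbf h(b)-\mathbf h(a)\rangle+|\langle z_a,\mathbf h(b)-\mathbf h(a)\rangle|.$$
Multiply by $c_{ab}$ and sum over ordered pairs. The left side cancels, so
$$\sum_a\Big|\sum_jz_{a,j}h_j\Big|_a\le\sum_a\langle\bar\sigma_a,\mathcal L\mathbf h(a)\rangle\le\sum_j\|\mathcal Lh_j\|_1.$$
If $j$ is the last index with $z_{a,j}\ne0$, the term for $a$ on the left is at least $d_{a,j}\ge d_a^*$. ∎

**Theorem 3 (Localization).** *For every grid there is a space $H\subseteq\operatorname{span}(g_1,\dots,g_n)$ with $\dim H\le100\ell^3$ such that*
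$$\sum_a\operatorname{dist}_a(g_i,H)\le\Lambda:=800\ell^2\qquad\text{for every }i.$$

*Proof.* Put $r=100\ell$. Fix a nonempty $I\subseteq\{1,\dots,n\}$ and a power of two $s\le|I|$. Let $h_1,\dots,h_r$ be independent copies of $\sum_{i\in I}\sigma_ig_i$. Here the $\sigma_i$ are independent, take each value $\pm1$ with probability $1/(2s)$, and vanish otherwise. Let $\theta_{a,j}$ be the $s$-th largest of the distances $\operatorname{dist}_a(g_i,\operatorname{span}(h_1,\dots,h_j))$ over $i\in I$. It is nonincreasing in $j$.

Condition on $h_1,\dots,h_{j-1}$. With probability at least $1-1/e$, one of the $s$ farthest functions $g_i$ has a nonzero coefficient in $h_j$. By the triangle inequality, at least one of the two signs of that coefficient gives $d_{a,j}\ge\theta_{a,j-1}$. So this inequality has conditional probability greater than $0.3$.

By Hoeffding's inequality, it holds for at least $\ell+1$ indices $j$, except with probability $e^{-16\ell}$. A union bound shows that, with probability greater than $3/4$, we have $d_a^*\ge\theta_{a,r}$ for all $a$. By Markov's inequality, $\sum_j\|\mathcal Lh_j\|_1\le4r|I|/s$ with probability at least $1/2$. Fix an outcome with both properties. Lemma 1 gives
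$$s\sum_a\theta_{a,r}\le4r|I|.$$

Let $H_I$ be the span of the functions obtained for all values of $s$, of which there are at most $\ell$. At a bus $a$, sort the distances $\operatorname{dist}_a(g_i,H_I)$, $i\in I$, in decreasing order. Those with rank in $[s,2s)$ are at most the value $\theta_{a,r}$ belonging to $s$. Therefore
$$\sum_{i\in I}\sum_a\operatorname{dist}_a(g_i,H_I)\le4r\ell|I|.$$
So the inner sum exceeds $8r\ell=\Lambda$ for fewer than half of the $i\in I$.

Start with $I=\{1,\dots,n\}$ and repeat on the exceptional indices. After at most $\ell$ repetitions none remain. The sum of the spaces $H_I$ has dimension at most $r\ell^2$. ∎

### 4.2 Sparsification in the maximum norm

**Theorem 4 (Sparsification).** *Let $X$ be the matrix of a grid, and let $0<\delta\le1$ and $p\ge2$. There is a random reweighted connected spanning subgraph, taking finitely many values, with at most $Cnp\,\delta^{-2}\log^{14}(np/\delta)$ lines, whose grid matrix $Z$ satisfies*
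$$\|(Z-X)u\|_{L^p}\le\delta\|Xu\|\qquad\text{for every }u\in\mathbb R^n.$$
*Moreover, $0\le Z_{ij}\le n^3\max_kX_{kk}$ in every outcome.*

*Proof.* Let $K=\lceil C_1p\,\delta^{-2}\log^{14}(np/\delta)\rceil$ for a large absolute constant $C_1$, and let $\theta=1/(4n^3K)$. Denote the initial weights by $c^0$, and fix a maximum-weight spanning tree $T$. We repeat a step, consisting of a reweighting and a deletion, while the number $N$ of lines exceeds $4nK$. The weights on $T$ never change.

In describing a step, $c$, $L$, $X$ and $g_i$ refer to the current grid, and $y=Xu$. We use the Neumann series bound
$$\|XD\|\le\tfrac12\quad\Longrightarrow\quad\|(L+D)^{-1}u-y\|\le2\|XDy\|.\tag{5}$$

*Reweighting.* Take $H$ from Theorem 3, and let $h_{i,a}\in H$ attain $\operatorname{dist}_a(g_i,H)$. For a line $e=\{a,b\}$, put
$$f^i_{ab}=c_{ab}\big[(g_i-h_{i,a})(a)-(g_i-h_{i,a})(b)\big],\qquad \beta^i_e=|f^i_{ab}|+|f^i_{ba}|.$$
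Then $\sum_e\beta^i_e\le\Lambda$. For $\xi\in\mathbb R^N$, let $D_\xi$ be the reduced Laplacian with signed weights $c_e\xi_e$. Functions in $H$ vanish at bus $0$, so we view them as vectors in $\mathbb R^n$. Let $\Xi$ be the subspace defined by the following conditions:

- $D_\xi h=0$ for all $h\in H$;
- $\xi_e=0$ on $T$ and, for each $i$, on the $K$ lines with the largest $\beta^i_e$;
- $\sum_e\xi_e=0$ and $\sum_e\xi_ec_e/c_e^0=0$.

These are at most $100n\ell^3+n+nK+2\le2nK$ equations, so $d:=\dim\Xi\ge N/2$. For $\xi\in\Xi$ and any vector $y$, the first condition gives
$$(XD_\xi y)_i=\sum_{a\ne0}y_a\,\big(D_\xi(g_i-h_{i,a})\big)(a)=\sum_{a\ne0}\sum_by_a\,\xi_{ab}f^i_{ab}.$$
The coefficient of $\xi_e$ is at most $\beta^i_e\|y\|$ in absolute value. Moreover, $\beta^i_e\le\Lambda/K$ on every line where $\xi_e$ may be nonzero. Hence, for $\xi\in\Xi$,
$$\|XD_\xi\|\le\Lambda\|\xi\|,\qquad (XD_\xi y)_i=\langle\zeta_i,\xi\rangle\ \text{ with }\ \|\zeta_i\|_2\le\Lambda\|y\|/\sqrt K,\tag{6}$$
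where $\zeta_i$ does not depend on $\xi$.

Let $G$ be the orthogonal projection of a uniform sign vector onto $\Xi$. By (F1) and $N\le n^2$, we have $\mathbb E\|G\|^2\le16\ell$. Also, $\|G\|_2^2$ has mean $d$ and variance at most $2d$. So the event
$$\|G\|\le8\sqrt\ell,\qquad\|G\|_2^2\ge d/2$$
has probability at least $1/2$. Draw $G$ conditionally on this event, set $\xi=G/(16\Lambda\sqrt\ell)$, and replace $c_e$ by $c_e(1+\xi_e)$.

Now $\|\xi\|\le1/(2\Lambda)$, so $\|XD_\xi\|\le1/2$. Conditioning at most doubles moments, so (6) and (F1) give $\|XD_\xi y\|_{L^p}\le\sqrt{p/K}\,\|y\|$. By (5), the new response $y'$ satisfies
$$\|y'-y\|_{L^p}\le2\sqrt{p/K}\,\|y\|,\qquad\|y'\|\le2\|y\|.$$

*Deletion.* Delete all lines of the reweighted grid that have $c_e\le\theta c_e^0$. The path in $T$ between the ends $a,b$ of such a line has weights at least $c_e^0$. So (F2) gives $|g_i(a)-g_i(b)|\le n/c_e^0$ in the reweighted grid. The change $D$ in the Laplacian therefore satisfies $\|XD\|\le2n^3\theta=1/(2K)$. By (5), the response changes by at most $2\|y\|/K$.

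Thus, conditionally on the past, a whole step changes $y$ by at most $4\sqrt{p/K}\,\|y\|$ in $L^p$.

*Number of steps.* Consider the following sum over the lines still present:
$$\Phi=\sum_e\Big(1+\ln\frac{c_e}{\theta c_e^0}\Big).$$
The quantity $\sum_ec_e/c_e^0$ never increases, so it is at most $n^2$. Hence $N\le\Phi\le CN\log(nK)$ at the start of each step.

We have $\sum_e\xi_e=0$, and $\ln(1+x)\le x-x^2/3$ for $|x|\le1/2$. Reweighting therefore lowers $\Phi$ by at least $\|\xi\|_2^2/3\ge N/(C\ell^5)$. Every summand is then at least $1-\ln2>0$, so deletion cannot raise $\Phi$. Each step thus multiplies $\Phi$ by at most $1-1/(C\log^6(nK))$. The process stops within $\tau=\lceil C\log^7(nK)\rceil$ steps.

The process does not depend on $u$. By Minkowski's inequality, the total relative error in $L^p$ is at most $(1+4\sqrt{p/K})^\tau-1$. For large $C_1$ we have $4\tau\sqrt{p/K}\le\delta/2$, so this error is at most $\delta$.

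*Entries.* Let $e\in T$, and let $k$ be a bus separated from $0$ in $T-e$. In the initial grid, the unit current of $g_k$ crosses this cut on at most $n^2$ lines, each of weight at most $c^0_e$. By (F2), $1\le n^2c_e^0X_{kk}$, where $X$ is the initial matrix. Applying (F2) along $T$ in the final grid gives $0\le Z_{ij}\le\sum_{e\in T}1/c_e^0\le n^3\max_kX_{kk}$. ∎

### 4.3 The selector moves little

For priors $\pi$ and $\pi'$, define
$$\operatorname{Hel}(\pi,\pi')^2=\sum_{k=0}^\lambda4^{-k}\Big\|\sqrt{\mu_k^\pi}-\sqrt{\mu_k^{\pi'}}\Big\|_2^2,\qquad \nu_\pi(u)=\big(\mathbb E_{X\sim\pi}\,\nu_X(u)^2\big)^{1/2}.$$
This weighted Hellinger distance satisfies the triangle inequality.

**Lemma 2.** *Let $\pi,\pi'$ be priors and let $u\in\mathcal U$.*

*(a) We have $0\le\Psi\le Cn\lambda^{17}$ and*
$$\Psi\big(\tfrac{\pi+\pi'}2\big)\ge\tfrac12\big(\Psi(\pi)+\Psi(\pi')\big)+\tfrac14\operatorname{Hel}(\pi,\pi')^2.$$

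*(b) We have*
$$\|(\bar X_\pi-\bar X_{\pi'})u\|\le\big(\nu_\pi(u)+\nu_{\pi'}(u)\big)\big(2\sqrt{\lambda+1}\operatorname{Hel}(\pi,\pi')+2^{-\lambda}\big).$$

*(c) Let $\pi(A)\ge\alpha/4$ and $B>0$. Suppose $\nu_X(u)\le B$ on one of the two sets $A$ and $\operatorname{supp}\pi'$, and $\nu_X(u)\ge2B$ on the other. Then $\operatorname{Hel}(\pi,\pi')^2\ge\alpha/32$.*

*(d) If $\pi(E)>0$, then $\operatorname{Hel}(\pi,\pi_E)^2\le3(1-\pi(E))$.*

*Proof.* (a) The grid underlying $Z_k$ has at most $N_k=Cn4^k\lambda^{15}$ lines, which can be chosen in at most $(n^2+1)^{N_k}$ ways. Given the lines, $Z_k$ is determined by the signs of the polynomials
$$\operatorname{adj}(L)_{ij}-l\omega\det L,\qquad l\in\mathbb Z,\quad 0\le l\le n^32^{\lambda+3}S/W,$$
in the line weights. The range of $l$ comes from the entry bound in Theorem 4. There are at most $2^{C\lambda}$ such polynomials, each of degree at most $n$.

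By (F3), $Z_k$ lies in a set of size at most $\exp(Cn4^k\lambda^{16})$ that does not depend on $X$. The same then holds for $Y_k$. Summing over $k$ bounds $\Psi$.

For laws $\mu,\mu'$ with midpoint $\bar\mu$, the entropy of $\bar\mu$ exceeds their average entropy by
$$\tfrac12\mathrm{KL}(\mu\|\bar\mu)+\tfrac12\mathrm{KL}(\mu'\|\bar\mu)\ge\tfrac12\|\sqrt\mu-\sqrt{\bar\mu}\|_2^2+\tfrac12\|\sqrt{\mu'}-\sqrt{\bar\mu}\|_2^2\ge\tfrac14\|\sqrt\mu-\sqrt{\mu'}\|_2^2.$$
Since $\mu_k^\pi$ is linear in $\pi$, the second claim follows.

(b) For each $X$, Theorem 4 and the choice of $\omega$ give
$$\|(Z_k-X)u\|_{L^{3\lambda}}\le2^{-k-3}\nu_X(u).\tag{7}$$
Hence $\|Y_ku\|_{L^2}\le2^{1-k}\nu_X(u)$ for all $k$. For any real function $\phi$, Cauchy–Schwarz gives
$$|\mathbb E_\mu\phi-\mathbb E_{\mu'}\phi|\le\|\sqrt\mu-\sqrt{\mu'}\|_2\,\big(\|\phi\|_{L^2(\mu)}+\|\phi\|_{L^2(\mu')}\big).$$
Write $X=\sum_kY_k+(X-Z_\lambda)$. Apply this inequality to $\phi(Y)=(Yu)_i$ at each level, and bound the remainder by (7). Cauchy–Schwarz over the $\lambda+1$ levels gives (b).

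(c) By (7) and Markov's inequality, $W+\|Y_0u\|$ is within $\nu_X(u)/4$ of $\nu_X(u)$, except with probability $2^{-3\lambda}\le\alpha/32$. Outside this event, it is at most $5B/4$ for $X$ in one set and at least $3B/2$ for $X$ in the other. So some event $F$ has $\mu_0^\pi(F)\ge\alpha/8$ and $\mu_0^{\pi'}(F)\le\alpha/32$. Thus
$$\operatorname{Hel}(\pi,\pi')\ge\sqrt{\alpha/8}-\sqrt{\alpha/32}=\sqrt{\alpha/32}.$$

(d) At each level, the squared Hellinger distance is at most $\|\mu_k^\pi-\mu_k^{\pi_E}\|_1\le2(1-\pi(E))$. Also $\sum_k4^{-k}\le4/3$. ∎

The consistent sets are nested, so the midpoint of $\pi_s$ and $\pi_{s+1}$ is a candidate in round $s$. Lemma 2(a) gives
$$\operatorname{Hel}(\pi_s,\pi_{s+1})^2\le2\big(\Psi(\pi_s)-\Psi(\pi_{s+1})\big)+2^{2-s}.$$
Summing over rounds,
$$\sum_s\operatorname{Hel}(\pi_s,\pi_{s+1})^2\le Cn\lambda^{17}.\tag{8}$$

### 4.4 Violations move the selector

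Let $d_t$ be the distance from $v(t)$ to $[\underline v,\overline v]$ in the maximum norm. Assumption 3, applied to $X^\star$, gives $d_t\le S$.

**Lemma 3 (The oracle).** *If $\hat X\in P_t$, then (2) is feasible. If a solution $u$ is applied and $d_{t+1}>0$, there are a bus $i$ and a sign such that*
$$\pm\big((X-\hat X)u\big)_i\ge\epsilon+d_{t+1}\qquad\text{for all }X\in P_{t+1}.$$

*Proof.* For feasibility, apply Assumption 3 to $\hat X$ and $v(t)-\hat Xq(t-1)\in\mathcal V^{\rm par}$.

Suppose $v_i(t+1)=\overline v_i+d_{t+1}$. Consistency gives $v_i(t)+(Xu)_i\ge\overline v_i+d_{t+1}-\eta$, while (2) gives $v_i(t)+(\hat Xu)_i\le\overline v_i-\eta-\epsilon$. Subtracting proves the claim. The lower limit is symmetric. ∎

Since $W\le\nu_X(u)\le W+S$, the choice of $R$ in step 2 ensures
$$\int_E\nu_X(u)^2\,d\pi=W^2\pi(E)+\int_W^{W+S}2x\,\pi\{X\in E:\nu_X(u)\ge x\}\,dx\le\lambda R^2\pi(A).\tag{9}$$
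Here we used $1+2\ln(1+S/W)\le\lambda$.

**Lemma 4 (Probing rounds).** *If round $s$ reaches step 5, then some $z\in\mathcal U$ satisfies (3), and $\operatorname{Hel}(\pi_s,\pi_{s+1})^2\ge\alpha/32$.*

*Proof.* Let $(u_j,R_j,A_j)$ be the triples produced in the round, and let $E$ be the final set. The sets $A_j$ are disjoint, and their total mass lies in $[\alpha,2\alpha]$. In particular $\pi(E)\ge1/2$. Summing (9) and then using $\nu_X\ge W$ gives
$$\int_E\sum_j\frac{\nu_X(u_j)^2}{R_j^2}\,d\pi\le2\lambda\alpha,\qquad\sum_j\frac{W^2}{R_j^2}\le4\lambda\alpha.\tag{10}$$

Let $z=18W\sum_j\sigma_ju_j/R_j$ with independent uniform signs $\sigma_j$. By (F1), (4) and (10),
$$\mathbb E\max_{i:\Delta_i>0}(z_i/\Delta_i)^2\le1296\lambda^2\alpha\le\frac1{100},\qquad \mathbb E\int_E\|Xz\|^2d\pi\le648\lambda^2\alpha W^2\le\frac{W^2}{100}.$$
So with probability at least $0.95$, both $z\in\mathcal U$ and $\int_E\|Xz\|^2d\pi\le W^2/4$. The latter implies the first condition in (3).

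By (10), $R_j\ge2W$. So for $X\in A_j$ we have $\|Xu_j\|\ge R_j/2$, and the $j$-th term of $Xz$ has norm at least $9W$. At least one of the two values of $\sigma_j$ then gives $\nu_X(z)\ge10W$. The fraction of the mass of $\bigcup_jA_j$ with this property therefore has mean at least $1/2$. It is at least $1/4$ with probability at least $1/3$, which gives the second condition in (3). Since $1/3>0.05$, a suitable $z$ exists.

After the probe, the values $\nu_X(z)$ of all consistent models lie in an interval of length $2\eta\le W$. So they are all at least $4W$ or all at most $5W$. In either case Lemma 2(c) applies, with the first or the second set in (3) respectively. ∎

Call a control round at time $t$ a *recovery round* if $d_t>W$ and $d_{t+1}\le d_t/2$.

**Lemma 5 (Control rounds).** *If round $s$ is a control round that ends in a violation and is not a recovery round, then $\operatorname{Hel}(\pi_s,\pi_{s+1})^2\ge\alpha/32$.*

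*Proof.* Write $\pi=\pi_s$ and $\pi'=\pi_{s+1}$, and let $u,R,A,E$ be as in step 3. Put $B=3W+d_t+d_{t+1}$. Every $X\in P_{t+1}$ satisfies
$$\nu_X(u)\le W+\|v(t+1)-v(t)\|+\eta\le B.$$
If $R\ge2B$, Lemma 2(c) applied to $A$ finishes the proof.

Otherwise (9) gives $\nu_{\pi_E}(u)\le2\sqrt\lambda B$. The round is not a recovery round, so $d_t\le W+2d_{t+1}$, and hence $B\le4\kappa(\epsilon+d_{t+1})$. Since $\bar X_{\pi'}\in P_{t+1}$, Lemmas 3 and 2(b) give
$$\frac B{4\kappa}\le\|(\bar X_{\pi'}-\bar X_{\pi_E})u\|\le3\sqrt\lambda\,B\,\big(2\sqrt{\lambda+1}\operatorname{Hel}(\pi_E,\pi')+2^{-\lambda}\big).$$
By (4), it follows that $\operatorname{Hel}(\pi_E,\pi')\ge1/(56\kappa\lambda)\ge3\sqrt\alpha$. By Lemma 2(d), $\operatorname{Hel}(\pi,\pi_E)\le\sqrt{3\alpha}$. The triangle inequality gives $\operatorname{Hel}(\pi,\pi')\ge\sqrt\alpha$. ∎

*Proof of Theorem 1.* (a) Let $M$ be the number of rounds covered by Lemmas 4 and 5. By (8),
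$$M\le Cn\lambda^{17}/\alpha\le Cn\kappa^2\lambda^{19}.$$
Each of these rounds causes at most two violations. Every other violation occurs in a recovery round.

A recovery round starts outside the limits. So a maximal run of recovery rounds begins either at round 1 or directly after one of the $M$ rounds. Each round in the run halves a distance lying in $(W,S]$, so the run has length at most $\lambda$. The total number of violations is at most $2M+(M+1)\lambda\le Cn\kappa^2\lambda^{20}$.

(b) Let $\mathcal B$ be the $\|\cdot\|_\triangle$-ball of radius $\rho$ in the $m$-dimensional space of symmetric matrices. Each row of a matrix $D\in\mathcal B$ has Euclidean norm at most $\rho$, so $\|Du\|\le\epsilon/2$ for $u\in\mathcal U$. At time $t$, let $Q_t$ be the centroid of $P_t+\mathcal B$. Apply the oracle with any $\hat X\in P_t\cap(Q_t+\mathcal B)$.

After a violation, Lemma 3 shows that $\pm((X-Q_t)u)_i>0$ for all $X\in P_{t+1}+\mathcal B$. By (F4), the volume of $P_t+\mathcal B$ is multiplied by at most $1-1/e$. This volume starts at no more than $(1+\operatorname{diam}(\mathcal X)/\rho)^m\operatorname{vol}\mathcal B$ and never falls below $\operatorname{vol}\mathcal B$. The claim follows from $1/\ln\frac e{e-1}<2.2$ and $\operatorname{diam}(\mathcal X)/\rho\le2n\kappa S/W$. ∎

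## 5 Case Study: A Hard Family of Meshed Grids

This section proves Theorem 2 and compares the bounds on the same instance.

### 5.1 Setup

Measure voltages from their nominal value. Take $\eta=1$ and $\epsilon=2/(\kappa-2)\le1/2000$, and set
$$\overline v=-\underline v=(1+\epsilon)\mathbf 1,\qquad\overline q=-\underline q=4\cdot\mathbf 1,\qquad\mathcal V^{\rm par}=[-3,3]^n,\qquad q(0)=0.$$
Let $\mathcal X$ consist of the symmetric matrices with nonnegative entries and $\|X-I\|\le1/16$. These are positive definite and satisfy $\|X^{-1}\|\le16/15$. So $q=-X^{-1}v^{\rm par}$ meets the feasibility condition of Assumption 3. Also $W/\epsilon=\kappa$ and $S\le5nW$.

Here $\operatorname{diam}(\mathcal X)\ge\sqrt n/8$ and $\rho=\epsilon/(16\sqrt n)$. Even with $\gamma$ of order $\sqrt m$, the bound (1) is therefore at least of order $n^2\kappa$. Theorem 1 gives $n\min\{n,\kappa^2\}\operatorname{polylog}(n\kappa)$.

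Let $k=\min\{n-1,\lfloor(2000\epsilon)^{-2}\rfloor\}\ge1$. Place $\lfloor n/(k+1)\rfloor$ disjoint cliques of size $k+1$ on the buses $1,\dots,n$. Their edges form $N\ge nk/4$ *optional lines*, each of weight $1/(34k)$. Join every bus to the substation with weight $1$, and add any subset of the optional lines. Each of the resulting $2^N$ grids has $\|L-I\|\le1/17$, so its grid matrix lies in $\mathcal X$.

### 5.2 Proof of Theorem 2

The adversary keeps a family $\mathcal F$ of these grids, initially all of them. It announces $v(t+1)=q(t)+o(t)$ for an offset $o(t)$ with $o(0)=0$ and $\|o(t)\|\le2$. Under a model $X$, this means
$$v^{\rm par}(t)=o(t)-(X-I)q(t)\in\mathcal V^{\rm par},\qquad w(t)=o(t)-o(t-1)-(X-I)u(t).$$
We always have $\|(X-I)u(t)\|\le1/2$. So changing a coordinate of the offset by at most $1/2$ respects the noise bound in that coordinate for every model.

While $|\mathcal F|\ge2^{N/2+1}$, the adversary runs the following cycle, which starts and ends with offset zero.

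*Separate the models.* A Hamming ball of radius $N/10$ has at most $2^{N/2}$ points. So with probability at least $1/2$, two independent uniform members $L,L'$ of $\mathcal F$ differ in more than $N/10$ lines. In that case some bus meets at least $k/20$ of these lines, and its row of $L-L'$ has Euclidean norm at least $1/(34\sqrt{20k})$.

Given $q(t-1)$, let $o(t-1)$ be uniform in $\{\pm\frac12\}^n$. The Paley–Zygmund inequality gives $\Pr[|\langle a,\sigma\rangle|\ge\|a\|_2/2]\ge3/16$ for uniform signs $\sigma$. By symmetry, the probability is still at least $3/32$ after a fixed number is added to $\langle a,\sigma\rangle$. Thus, with overall probability at least $3/64$,
$$\|(L-L')v(t)\|\ge\frac1{136\sqrt{20k}}>3\epsilon.\tag{11}$$
The adversary fixes $o(t-1)$ so that (11) holds for at least a $3/64$ fraction of the pairs.

*Force a violation.* The controller now chooses $u=u(t)$. Call $X=L^{-1}$ *missed* if $\|v(t)+Xu\|>\epsilon$. If $X$ is not missed, then $\|Lv(t)+u\|\le18\epsilon/17$. So every pair satisfying (11) contains a missed model, and at least a $3/128$ fraction of $\mathcal F$ is missed.

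Hence there are a bus $i$ and a sign such that at least a $1/(86n)$ fraction of $\mathcal F$ satisfies $\pm(v(t)+Xu)_i>\epsilon$. Keep only these models. By symmetry, assume the sign is positive, and set
$$o(t)=o(t-1)+\Big(1+\min_{X\in\mathcal F}\big((X-I)u\big)_i\Big)e_i.$$
Then $\|o(t)\|\le2$, and $w_i(t)\in[0,1]$ for every remaining model. Moreover,
$$v_i(t+1)=1+\min_{X\in\mathcal F}\big(v(t)+Xu\big)_i>1+\epsilon,$$
which is a violation.

*Reset.* Return the offset to zero in four equal steps.

Since $N\ge2$, the number of completed cycles is at least
$$1+\left\lfloor\frac{N/2-1}{\log_2(86n)}\right\rfloor\ge\frac{n\min\{n,\kappa^2\}}{C\log n}.$$
Let $X^\star$ be any model that remains, and keep $v^{\rm par}$ constant afterwards. This model and its disturbance sequence satisfy Assumptions 1–3. The controller is deterministic, so they reproduce the trajectory above. ∎

## 6 Conclusion

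Under the assumptions of [1], in the linear Laplacian model and for $n$ and $\kappa$ above absolute constants, the worst-case number of violations of the best deterministic controller is $n\min\{n,\kappa^2\}$ up to logarithmic factors. For a fixed relative margin this is nearly linear in the number of buses, even on a dense grid.

The main open question is whether a polynomial-time controller can attain this bound. It would also be useful to reduce the power of the logarithm and to bound the size of violations as well as their number. Meshed grids with nonuniform resistance-to-reactance ratios, and nonlinear power flow, remain outside our analysis.
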